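\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the principal component error decomposition\\ in high-dimensional factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a factor model has many variables and few observations, its sample principal components do not converge to the directions they estimate. Bernstein, Goldberg, Gunther, Kercheval, Lan, Lin and Yao found the almost sure limit of the error and separated it into an out-of-subspace term and an in-subspace term. We give a short, self-contained proof of their theorem under the same assumptions. The principal components remain asymptotically orthogonal when projected onto the factor subspace. Their projections therefore form a spectral decomposition of the realized factor covariance, and uniqueness of that decomposition gives both terms at once. The argument needs no limit of dual eigenvectors and no perturbation inequality. It also yields a finite-dimensional bound on the accuracy of the data-driven estimate of out-of-subspace error, valid for factors of any strength.
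\end{abstract}

\noindent\textbf{Keywords:} factor model, principal component analysis, spectral decomposition, high dimension, low sample size

\section{Introduction}

A factor model explains the co-movement of $p$ variables, such as security returns, by a small number $k$ of common causes. It writes the observed vector as
\[
  y=Bf+z,
\]
where $B$ holds the loadings, $f$ the factor returns and $z$ the specific returns. The leading eigenvectors $b_1,\dots,b_k$ of the covariance of $Bf$ are the \emph{principal directions}. In practice they are estimated by the leading eigenvectors $h_1,\dots,h_k$ of a sample covariance matrix built from $n$ observations. This article concerns the error of that estimate in the high-dimension, low-sample-size (HL) regime, in which $p\to\infty$ and $n$ is fixed.

\paragraph{The main result.}
We give a new proof of Theorem~1 of \citet{bernstein2026}, according to which, almost surely,
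\[
  \sin^2\angle(h_j,b_j)\longrightarrow
  \frac{\delta^2}{n\lambda_j+\delta^2}
  +\frac{n\lambda_j}{n\lambda_j+\delta^2}\,\sin^2\angle(\omega_j,\beta_j).
\]
Here $\delta^2$ is the limiting average specific variance, $(\lambda_j,\omega_j)$ is the $j$th eigenpair of a $k\times k$ realized factor covariance $M_F$, and $\beta_j$ is the $j$th eigenvector of its population version $M_f$. The first summand, the \emph{out-of-subspace error}, is the limiting squared distance from $h_j$ to $\mathcal B=\col(B)$. The factor $\sin^2\angle(\omega_j,\beta_j)$ is the \emph{rotation error} inside $\mathcal B$.

\paragraph{One cause for both terms.}
Scale all $n$ principal components by their singular values, and split each into a part in $\mathcal B$ and a part in $\mathcal B^\perp$. The parts in $\mathcal B^\perp$ are pure noise, so in the limit they are orthogonal and of equal length. The components themselves are orthogonal. By subtraction, their parts in $\mathcal B$ are orthogonal in the limit too. But the outer products of these parts add up to $M_F$ in the limit, so they must be its eigenvectors. Their lengths give the out-of-subspace error, and their directions give the rotation error.

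Section~\ref{sec:lit} reviews earlier work, and Sections~\ref{sec:model} and~\ref{sec:data} fix the setting. Section~\ref{sec:fact} contains the one matrix lemma we need. Section~\ref{sec:main} states and proves the theorem, using a law of large numbers proved in Appendix~\ref{app}. Section~\ref{sec:est} draws a further consequence, and Section~\ref{sec:prior} compares the proof with its predecessors.

\section{Related literature and new contributions}\label{sec:lit}

\subsection{Antecedents}

The near-orthogonality of independent noise vectors in the HL regime was described by \citet{hall2005}. The usual way to exploit it in principal component analysis is through the $n\times n$ \emph{dual Gram matrix} of inner products between observations, a device used for factor models by \citet{connor1986}. For spiked models whose leading eigenvalues grow linearly in $p$, limiting angles were obtained by \citet{jung2012}, \citet{shen2016} and \citet{jung2022}. \citet{gurdogan2024,gurdogan2026} estimate the inner products of the projected principal components from the sample eigenvalues. \citet{bernstein2026} obtain almost sure limits for both error terms, conditional on the factor path and with cross-sectionally dependent noise.

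\subsection{Our contributions}

Theorem~\ref{thm:main}, its assumptions and most of our notation are due to \citet{bernstein2026}. Our contribution is the proof. It starts from a Pythagorean identity that \citet{gurdogan2026} use for the leading $k$ components. We observe that, written for all $n$ components, this identity determines the limits of the sample eigenvalues and of the projected eigenvectors together. The spectral analysis of the dual Gram matrix can then be omitted. From linear algebra we take only the spectral theorem, the singular value decomposition and the uniqueness of the positive semidefinite square root.

\section{The factor model and the estimation target}\label{sec:model}

Fix $k\ge1$. For each large $p$, let $B=B^{(p)}\in\R^{p\times k}$ be deterministic and of rank $k$. These matrices need not be nested. Let $\Pi$ be the orthogonal projector onto $\mathcal B=\col(B)$, and put $\Pi^\perp=I-\Pi$. Given a positive definite factor covariance $\Sigma_f$, take a spectral decomposition
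\begin{equation}\label{eq:pop}
  \frac{B\Sigma_fB^\top}{p}=b\,\Lambda\,b^\top ,
\end{equation}
where the columns $b_1,\dots,b_k$ of $b$ are an orthonormal basis of $\mathcal B$, and $\Lambda=\Lambda^{(p)}$ is diagonal with positive, nonincreasing diagonal entries. The $b_j$ are the principal directions.

All angles lie in $[0,\pi/2]$. For nonzero $u$ and $v$ they are defined by
\[
  \cos\angle(u,v)=\frac{|\langle u,v\rangle|}{\|u\|\,\|v\|},
  \qquad
  \cos\angle(u,\mathcal B)=\frac{\|\Pi u\|}{\|u\|},
\]
so they do not depend on the signs of eigenvectors. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\mathrm{Fr}}$ the Frobenius norm.

\section{Model and data assumptions}\label{sec:data}

Fix $n>k$. The data are
\[
  Y=BF+Z\in\R^{p\times n}.
\]
The factor path $F\in\R^{k\times n}$ is the same for all $p$, and $Z=Z^{(p)}$ consists of the first $p$ rows of one infinite random array with $n$ columns. For $p\ge n$, take a singular value decomposition
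\begin{equation}\label{eq:svd}
  \frac{Y}{\sqrt{np}}=H\,\Theta^{1/2}\,V^\top,
  \qquad \Theta=\diag(\theta_1,\dots,\theta_n),\quad \theta_1\ge\dots\ge\theta_n\ge0,
\end{equation}
where $H=[\,h_1\ \cdots\ h_n\,]$ has orthonormal columns and $V$ is an $n\times n$ orthogonal matrix. Then $(\theta_j,h_j)$ is the $j$th eigenpair of the scaled sample covariance $YY^\top/(np)$. All of these depend on $p$.

\begin{assumption}[Factor returns]\label{a:f}
Every column of $F$ is centered and has the same positive definite covariance $\Sigma_f$. The law of $F$ is otherwise arbitrary.
\end{assumption}

\begin{assumption}[Specific returns]\label{a:z}
A probability kernel $Q(F,\cdot)$ gives the law of the noise array conditional on $F$. Under each $Q(F,\cdot)$ the $n$ columns are i.i.d.\ and centered, and a column $z$ of $Z^{(p)}$ has a covariance $\Delta=\Delta^{(p)}$ that is the same for all $F$. For some constant $C$, all $p$ and $F$, and all unit vectors $a\in\R^p$,
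\[
  \text{\rm(i)}\quad \E\big[(a^\top z)^4\mid F\big]\le C,
  \qquad\qquad
  \text{\rm(ii)}\quad \Var\big(\|z\|^2\mid F\big)\le Cp .
\]
\end{assumption}

\begin{assumption}[Noise level]\label{a:delta}
$\tr\Delta/p\to\delta^2>0$.
\end{assumption}

\begin{assumption}[Loadings]\label{a:B}
$B^\top B/p$ has a positive definite limit $G_B$.
\end{assumption}

\begin{assumption}[Population spectrum]\label{a:pop}
The eigenvalues of $M_f:=G_B^{1/2}\Sigma_fG_B^{1/2}$ satisfy $\mu_1>\dots>\mu_k$.
\end{assumption}

\begin{assumption}[Realized spectrum]\label{a:real}
The eigenvalues of $M_F:=G_B^{1/2}(FF^\top/n)G_B^{1/2}$ satisfy $\lambda_1>\dots>\lambda_k>0$.
\end{assumption}

Note that $\mu_k>0$, because $M_f$ is positive definite. Let $\beta_j$ and $\omega_j$ be unit eigenvectors of $M_f$ and $M_F$ for $\mu_j$ and $\lambda_j$, respectively.

We take coordinates on $\mathcal B$ from the loading frame $\bar b:=B(B^\top B)^{-1/2}$, which satisfies $\bar b^\top\bar b=I_k$ and $\bar b\,\bar b^\top=\Pi$. Lemma~\ref{lem:noise} in the appendix shows that Assumptions~\ref{a:z} and~\ref{a:delta} give, almost surely,
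\begin{equation}\label{eq:noise}
  \frac{Z^\top Z}{p}\longrightarrow\delta^2I_n,
  \qquad\qquad
  \frac{\bar b^\top Z}{\sqrt p}\longrightarrow0 .
\end{equation}
The rest of the argument is deterministic.

\section{Orthogonal factorizations}\label{sec:fact}

If $M=TT^\top$ and the columns of $T$ are orthogonal, then this factorization is a spectral decomposition of $M$. We use this fact in the following limiting form.

\begin{lemma}[Nearly orthogonal columns]\label{lem:orth}
Let $M$ be a symmetric $k\times k$ matrix with eigenvalues $\nu_1>\dots>\nu_k>0$ and unit eigenvectors $u_1,\dots,u_k$. Fix $m\ge k$. Let $T_p\in\R^{k\times m}$, and let $D_p\in\R^{m\times m}$ be diagonal with nonincreasing diagonal entries. Suppose that
\[
  T_pT_p^\top\longrightarrow M,
  \qquad
  T_p^\top T_p-D_p\longrightarrow0 .
\]
Then $D_p\to\diag(\nu_1,\dots,\nu_k,0,\dots,0)$. For $j\le k$, the $j$th column of $T_p$, multiplied by a suitable sign depending on $p$, tends to $\sqrt{\nu_j}\,u_j$.
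\end{lemma}

\begin{proof}
Since $\|T_p\|_{\mathrm{Fr}}^2\to\tr M$, the sequence $(T_p,D_p)$ is bounded. Any limit point $(T,D)$ satisfies
\[
  T^\top T=D,\qquad MT=TT^\top T=TD .
\]
Thus the columns $t_i$ of $T$ are orthogonal, their squared lengths $D_{ii}$ are nonincreasing, and $Mt_i=D_{ii}t_i$. As $\rank T=\rank M=k$, exactly the first $k$ columns are nonzero. They form an eigenbasis of $M$, ordered by eigenvalue. Hence $D=\diag(\nu_1,\dots,\nu_k,0,\dots,0)$ and $t_j=\pm\sqrt{\nu_j}\,u_j$. This holds for every limit point, so the lemma follows on giving the $j$th column of $T_p$ the sign that makes its inner product with $u_j$ nonnegative.
\end{proof}

\section{Errors in principal directions}\label{sec:main}

\subsection{Error decomposition}

\begin{theorem}[{\citealp[Theorem~1]{bernstein2026}}]\label{thm:main}
Suppose Assumptions~\ref{a:f}--\ref{a:pop} hold, and let $F$ be any path satisfying Assumption~\ref{a:real}. With $Q(F,\cdot)$-probability one, the following hold for every $j\le k$ as $p\to\infty$.

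\smallskip\noindent\emph{(i) Total error.}
\[
  \sin^2\angle(h_j,b_j)\longrightarrow
  \frac{\delta^2}{n\lambda_j+\delta^2}
  +\frac{n\lambda_j}{n\lambda_j+\delta^2}\,\sin^2\angle(\omega_j,\beta_j).
\]

\noindent\emph{(ii) The two components.} The projection $\Pi h_j$ is eventually nonzero, and
\begin{gather*}
  \sin^2\angle(h_j,\mathcal B)\longrightarrow\frac{\delta^2}{n\lambda_j+\delta^2},
  \qquad
  \cos^2\angle(h_j,\mathcal B)\longrightarrow\frac{n\lambda_j}{n\lambda_j+\delta^2},\\[3pt]
  \sin^2\angle(\Pi h_j,b_j)\longrightarrow\sin^2\angle(\omega_j,\beta_j).
\end{gather*}
\end{theorem}

\subsection{Proof of the error decomposition}

\paragraph{Setup.}
Fix a realization for which \eqref{eq:noise} holds. We have
\begin{equation}\label{eq:root}
  \frac{\bar b^\top B}{\sqrt p}=\Big(\frac{B^\top B}{p}\Big)^{1/2}\longrightarrow G_B^{1/2},
\end{equation}
because this sequence is bounded and each of its limit points is a positive semidefinite square root of $G_B$.

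\paragraph{Step 1: the sample directions.}
Consider the $k\times n$ matrix
\[
  T:=\bar b^\top H\,\Theta^{1/2}=\frac{\bar b^\top YV}{\sqrt{np}},
\]
whose $j$th column is $\sqrt{\theta_j}\;\bar b^\top h_j$. By \eqref{eq:noise} and \eqref{eq:root}, $\bar b^\top Y/\sqrt p\to G_B^{1/2}F$. Since $VV^\top=I_n$,
\[
  TT^\top\longrightarrow M_F .
\]
Next, insert $I=\Pi+\Pi^\perp$ in the middle of $\Theta=V^\top Y^\top YV/(np)$. Since $\Pi^\perp Y=\Pi^\perp Z$, this gives
\begin{equation}\label{eq:pyth}
  \Theta=T^\top T+V^\top NV,
  \qquad
  N:=\frac{Z^\top\Pi^\perp Z}{np}=\frac{Z^\top Z-(\bar b^\top Z)^\top(\bar b^\top Z)}{np}.
\end{equation}
By \eqref{eq:noise}, $N\to(\delta^2/n)I_n$. The matrix $V^\top NV$ has the same limit, however $V$ varies with $p$, because orthogonal conjugation preserves the distance to a multiple of $I_n$. So Lemma~\ref{lem:orth} applies to $T$, with $M=M_F$ and $D_p=\Theta-(\delta^2/n)I_n$. For $j\le k$ and a suitable sign of $h_j$, it gives $\theta_j\to\lambda_j+\delta^2/n$ and $\sqrt{\theta_j}\;\bar b^\top h_j\to\sqrt{\lambda_j}\,\omega_j$. Therefore
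\begin{equation}\label{eq:h}
  \bar b^\top h_j\longrightarrow c_j\,\omega_j,
  \qquad
  c_j:=\Big(\frac{n\lambda_j}{n\lambda_j+\delta^2}\Big)^{1/2}>0 .
\end{equation}

\paragraph{Step 2: the population directions.}
Put $T_0:=\bar b^\top b\,\Lambda^{1/2}$. Then $T_0^\top T_0=\Lambda$ because $\Pi b=b$, and $T_0T_0^\top\to M_f$ by \eqref{eq:pop} and \eqref{eq:root}. Lemma~\ref{lem:orth} gives $\Lambda\to\diag(\mu_1,\dots,\mu_k)$ and, for a suitable sign of $b_j$,
\begin{equation}\label{eq:b}
  \bar b^\top b_j\longrightarrow\beta_j .
\end{equation}

\paragraph{Conclusion.}
Since $\Pi=\bar b\,\bar b^\top$ and $b_j\in\mathcal B$, the limits \eqref{eq:h} and \eqref{eq:b} yield
\[
  \|\Pi h_j\|=\|\bar b^\top h_j\|\longrightarrow c_j,
  \qquad
  \langle h_j,b_j\rangle=\langle\Pi h_j,b_j\rangle
  =\langle\bar b^\top h_j,\bar b^\top b_j\rangle
  \longrightarrow c_j\langle\omega_j,\beta_j\rangle .
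\]
The first limit shows that $\Pi h_j\ne0$ eventually and that $\cos^2\angle(h_j,\mathcal B)\to c_j^2$. Dividing the second by the first gives $\cos\angle(\Pi h_j,b_j)\to\cos\angle(\omega_j,\beta_j)$. This proves (ii). The second limit also gives
\[
  \sin^2\angle(h_j,b_j)\longrightarrow1-c_j^2\cos^2\angle(\omega_j,\beta_j)
  =(1-c_j^2)+c_j^2\sin^2\angle(\omega_j,\beta_j),
\]
which is (i). \qed

\begin{remark}[Eigenvalues]\label{rem:eig}
In Step~1, Lemma~\ref{lem:orth} also gives $\theta_i\to\delta^2/n$ for $k<i\le n$. So the leading $k$ eigenvalues are eventually simple in both \eqref{eq:pop} and \eqref{eq:svd}, and for $j\le k$ the vectors $h_j$ and $b_j$ are eventually unique up to sign.
\end{remark}

\section{The estimable error}\label{sec:est}

This section is not needed for Theorem~\ref{thm:main}. Let $\ell:=(\theta_{k+1}+\dots+\theta_n)/(n-k)$ be the average bulk eigenvalue. By Step~1 and Remark~\ref{rem:eig}, $\ell/\theta_j$ tends to the out-of-subspace error $1-c_j^2$, which recovers Theorem~2 of \citet{bernstein2026}. Because \eqref{eq:pyth} is exact, it also shows that this estimate is accurate without Assumptions~\ref{a:B}--\ref{a:real}.

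\begin{theorem}[Out-of-subspace error at finite $p$]\label{thm:finite}
Let $p\ge n>k$ and $Y=BF+Z$, for any real matrices of the sizes above with $\rank B=k$. Suppose the matrix $N$ of \eqref{eq:pyth} is positive definite, with condition number $\kappa$. Then for every $j\le n$,
\[
  \frac1\kappa\cdot\frac{\ell}{\theta_j}\;\le\;\sin^2\angle(h_j,\mathcal B)\;\le\;\kappa\cdot\frac{\ell}{\theta_j}.
\]
Under Assumptions~\ref{a:z} and~\ref{a:delta} alone, $\kappa\to1$ with $Q(F,\cdot)$-probability one, for every path $F$ and every deterministic sequence of loadings of rank $k$.
\end{theorem}

\begin{proof}
Let $a_-$ and $a_+$ be the smallest and largest eigenvalues of $N$. The $j$th diagonal entry of \eqref{eq:pyth} gives
\[
  \theta_j\sin^2\angle(h_j,\mathcal B)=(V^\top NV)_{jj}\in[a_-,a_+].
\]
In particular every $\theta_j$ is at least $a_-$. Since $T$ has $k$ rows, $Tx=0$ for some unit vector $x$ supported on the first $k+1$ coordinates, and \eqref{eq:pyth} gives $\theta_{k+1}\le x^\top\Theta x\le a_+$. Hence $\ell\in[a_-,a_+]$ as well. The ratio of two numbers in this interval lies in $[1/\kappa,\kappa]$. The last assertion holds because \eqref{eq:noise} implies $N\to(\delta^2/n)I_n$.
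\end{proof}

\section{Relation to prior work}\label{sec:prior}

The proof in \citet{bernstein2026} is the only earlier one we know of Theorem~\ref{thm:main} in this generality. It occupies their Sections~5 and~6.2 and rests on their Lemmas~1--4 and Propositions~1 and~2. Once the noise limits are known, it treats the sample directions in four stages:
\begin{enumerate}
\item It finds the limit of the dual Gram matrix $Y^\top Y/(np)$, after bounding the cross terms between signal and noise.
\item It deduces convergence of the dual eigenvalues, by Weyl's inequality, and of the leading dual eigenvectors, which are the first $k$ columns of $V$.
\item It relates the limiting dual eigenvectors to the $\omega_j$ by a second Gram duality.
\item It rebuilds $h_j$ from the dual eigenvector as a signal term plus a noise term, and estimates the length outside $\mathcal B$ and the alignment with $b_j$ separately.
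\end{enumerate}
Step~1 replaces all four. It needs to know only that $V$ is orthogonal, since $V$ cancels from $TT^\top$ and has no effect on the limit of $V^\top NV$. In the probabilistic part, one variance bound covers all entries of $Z^\top Z$, so the separate fourth-moment argument for the off-diagonal entries is also unnecessary.

Several ingredients are retained from that paper: the loading frame, the reduction to the two limits \eqref{eq:noise}, and the proof of the second of them. Step~2 has the content of their Proposition~1. The passage to limit points in Lemma~\ref{lem:orth} is the standard compactness argument that they use for their Lemma~2.

The closest antecedent of Step~1 is the proof of Theorem~2.2 in \citet{gurdogan2026}, a version of which goes back to \citet{gurdogan2024}. Their equations (17) and (18) give the leading $k\times k$ block of \eqref{eq:pyth}, up to scaling. They assume \eqref{eq:noise}, obtain the eigenvalue limits from the dual Gram matrix and Weyl's inequality, and deduce the limits of $\langle\Pi h_i,\Pi h_j\rangle$ for $i,j\le k$. Asymptotic orthogonality of the projections is thus already in their work. These inner products determine the projections only up to a common orthogonal transformation of $\mathcal B$, so they do not give the rotation error. Keeping all $n$ columns adds the relation $TT^\top\to M_F$, which fixes that transformation and supplies the eigenvalues too.

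The product form $c_j\langle\omega_j,\beta_j\rangle$ of the limit appears for spiked models in \citet[Theorem~2]{jung2012}, as a limit in distribution expressed through dual Gram matrices, and in \citet{jung2022} under i.i.d.\ sampling. \citet{shen2016} give almost sure limits for the angle to the subspace.

Two of our steps have classical relatives. Deducing orthogonality of the columns of one block of a matrix from that of the other block is the step behind the CS decomposition \citep[\S2.5]{golub2013}. Identifying a limit by the $k\times k$ eigenvalue equation it satisfies is familiar from the setting in which $n$ also grows; see \citet[Proposition~1]{bai2003}.

\section{Conclusion}

In the HL regime, projection onto the factor subspace asymptotically preserves the orthogonality of the sample principal components. This forces the scaled projections to converge to the principal axes of the realized factor covariance. The out-of-subspace and rotation errors of \citet{bernstein2026} are then read from the length and the direction of the single limit $\bar b^\top h_j\to c_j\omega_j$.

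\appendix

\section{Supporting result}\label{app}

The proof below uses the classical method of passing to a subsequence and filling the gaps by monotonicity, as in \citet{etemadi1981}. \citet[Lemma~4]{bernstein2026} apply it to the diagonal entries of $Z^\top Z$. We apply it to the whole matrix in the positive semidefinite order $\preceq$.

\begin{lemma}[Noise limits]\label{lem:noise}
Under Assumptions~\ref{a:z} and~\ref{a:delta}, for every $F$, the limits \eqref{eq:noise} hold with $Q(F,\cdot)$-probability one.
\end{lemma}

\begin{proof}
Expectations are taken under $Q(F,\cdot)$. We use twice that nonnegative random variables with summable means have an almost surely finite sum, and hence tend to zero almost surely.

The columns of $\bar b$ are deterministic unit vectors. By Assumption~\ref{a:z}(i), the fourth power of each of the $kn$ entries of $\bar b^\top Z/\sqrt p$ has mean at most $C/p^2$. This is summable, which proves the second limit.

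For the first, put $A_p:=Z^\top Z$. By Assumption~\ref{a:z}(ii), a diagonal entry of $A_p$ has mean $\tr\Delta$ and variance at most $Cp$. An off-diagonal entry is the inner product of two independent centered columns, so it has mean zero and variance $\tr(\Delta^2)\le p\|\Delta\|^2\le Cp$. The last inequality holds because $(a^\top\Delta a)^2\le\E(a^\top z)^4\le C$ for every unit vector $a$. Therefore
\[
  \E\,\Big\|\frac{A_p}{p}-\frac{\tr\Delta}{p}\,I_n\Big\|_{\mathrm{Fr}}^2\le\frac{Cn^2}{p}.
\]
This is summable along the squares, so $A_{r^2}/r^2\to\delta^2I_n$ almost surely, by Assumption~\ref{a:delta}. Appending a row to $Z$ adds a positive semidefinite matrix to $A_p$. Hence, for $r^2\le p<(r+1)^2$,
\[
  \frac{A_{r^2}}{(r+1)^2}\;\preceq\;\frac{A_p}{p}\;\preceq\;\frac{A_{(r+1)^2}}{r^2}.
\]
Both outer terms tend to $\delta^2I_n$. Thus $x^\top A_px/p\to\delta^2$ uniformly over unit vectors $x\in\R^n$, which is the first limit.
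\end{proof}

\end{document}
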